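\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand*{\clus}[2]{\textsc{Labeled} \ensuremath{({#1},{#2})}-\textsc{Clustering}}
\newcommand*{\gclus}[2]{\textsc{Generalized} \ensuremath{({#1},{#2})}-\textsc{Clustering}}

\title{Temporal Hierarchical Clustering by Nearest Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of hierarchically clustering a sequence of point sets
while tracking the points with labels that move as little as possible. Dey,
Rossi, and Sidiropoulos proved that an optimal solution on $n$ points can be
found in $O(n^3)$ time, using a minimum flow computation and the ultrametric
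fitting algorithm of Farach, Kannan, and Warnow. We give a short proof that
relies on no outside result. Both the hierarchies and the labels are obtained by
repeatedly sending a point to a nearest neighbor. The running time drops to
$O(n^2)$, which is best possible, and the hierarchies are stable under
perturbations of the metric.
\end{abstract}

\section{Introduction}

A hierarchical clustering describes a data set at every scale at once. It can be
recorded as an ultrametric, in which the distance between two points is the
scale at which their clusters merge, and it is faithful when these distances are
close to the true ones. If the data is observed repeatedly, one also wants to
follow the clusters from each observation to the next, even though the points
have no identities and their number may change.

Dey, Rossi, and Sidiropoulos~\cite{DRS} formalized this task within their
temporal clustering framework~\cite{DRSflat}. For the main version of the
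problem, the labeled version, they proved that the fitting error and the
movement of the labels can be minimized simultaneously in $O(n^3)$
time~\cite[Theorem~3.2]{DRS}. Their proof fits each point set by the algorithm
of Farach, Kannan, and Warnow~\cite{FKW}, and joins successive point sets by
correspondences that realize the Hausdorff distance. It then builds a flow
network with lower bounds, shows that the network is feasible, solves it by an
algorithm of Gabow and Tarjan~\cite{GT}, and decomposes the flow into paths, one
for each label.

We know of no later proof of this theorem, but a simpler fitting step is
available. Chepoi and Fichet~\cite{CF} showed that an optimal fit results from
raising the \emph{subdominant} ultrametric, the largest one below the metric, by
half of its error (see also~\cite{CDKP}). The subdominant is usually computed in
quadratic time from a minimum spanning tree or from Prim's
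ordering~\cite{GR,Mullner,ZS}. A proof along these lines must still justify that
computation, and it keeps the whole flow argument.

In this paper we prove the theorem from scratch, with running time $O(n^2)$ and
without flows, correspondences, or spanning trees. To find the subdominant, we
merge an arbitrary point into its nearest neighbor and recurse. A single
induction shows that the subdominant exists and that this procedure computes it.
To find the labels, we start one label at each point and let it hop between
nearest neighbors, forward and backward in time. This is optimal because every
solution must move some label from each point to each adjacent point set.

The ingredients have precedents. The shift by half of the error is that
of~\cite{CF}. Contracting the lightest edge at a vertex is the basic step of
Bor\r{u}vka's spanning tree algorithm~\cite{Boruvka}, and our distance update is
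the single linkage rule. Related quadratic-time reductions merge pairs of
\emph{mutual} nearest neighbors~\cite{GM,Mullner}; we do not need to search for
such a pair. Extending each point to a path through all the point sets is
how~\cite[Lemma~3.1]{DRS} shows that the flow network is feasible. Our
observation is that such paths, when taken along nearest neighbors, already
solve the problem.

\subsection*{Problem formulation}

The problem and its terminology come from~\cite{DRS}. A \emph{dissimilarity} on
a finite set $S$ is a symmetric function $d:S\times S\to\mathbb{R}_{\ge0}$ that
vanishes on the diagonal. A \emph{pseudo-ultrametric} is a dissimilarity $\mu$
with
\[
  \mu(x,z)\le\max\{\mu(x,y),\mu(y,z)\}\qquad\text{for all }x,y,z\in S.
\]
This inequality is automatic when two of the three points coincide. Inequalities
between functions are meant pointwise, and
$L^\infty(d,\mu)=\max_{x,y\in S}|d(x,y)-\mu(x,y)|$. Reading a distance and
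performing a comparison or an arithmetic operation each take constant time.

\paragraph*{Labeled version.}
A \emph{temporal-sampling} of a metric space $(X,d)$ is a sequence
$P=\{P_i\}_{i=1}^t$ of finite non-empty subsets of $X$, called \emph{levels}.
Its \emph{size} is $n=\sum_i|P_i|$. We write $d_i$ for the restriction of $d$ to
$P_i$. A \emph{$k$-labeling} of a level partitions $[k]=\{1,\dots,k\}$ into
non-empty sets $L(p)$, one for each point $p$ of the level. Thus each label is
carried by exactly one point, and each point carries at least one label.
Two $k$-labelings are \emph{$\delta$-contiguous} if, for every label, the points
that carry it in the two labelings are at distance at most $\delta$.

\begin{definition}[Temporal Hierarchical Clustering~\cite{DRS}]\label{def:labeled}
A \clus{\chi}{\delta} of $P$ consists of an integer $k\le n$ and, for each
$i\in[t]$, a pseudo-ultrametric $\mu_i$ on $P_i$ and a $k$-labeling $L_i$ of
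$P_i$, such that $L^\infty(d_i,\mu_i)\le\chi$ for all $i\in[t]$, and $L_i$,
$L_{i+1}$ are $\delta$-contiguous for all $i\in[t-1]$.
\end{definition}

\paragraph*{Overview.}
Section~\ref{sec:sub} computes the subdominant, and Section~\ref{sec:labeled}
deduces the main theorem. These two sections contain the entire proof. As
supplements, Section~\ref{sec:gen} shortens the analysis of the hardness
reduction in~\cite{DRS}, and Section~\ref{sec:stab} shows that the optimal
ultrametrics we return are stable.

\section{Subdominant Ultrametrics}\label{sec:sub}

In this section we work with a single level. We allow any dissimilarity as
input, since the recursion need not preserve the triangle inequality.

\paragraph*{Algorithm.}
Given a dissimilarity $d$ on a non-empty finite set $S$, we compute a
dissimilarity $\sigma$ on $S$. If $|S|=1$ then $\sigma=0$. Otherwise we proceed
as follows, making all assignments symmetrically.
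\begin{description}[itemsep=0pt]
\item[Step 1: Find a neighbor.] Pick any $v\in S$, put $S'=S\setminus\{v\}$, and
  let $w\in S'$ minimize $d(v,w)$.
\item[Step 2: Merge and recurse.] Let $d'$ agree with $d$ on $S'$, except that
  $d'(w,x)=\min\{d(w,x),d(v,x)\}$ for $x\in S'$. Compute $\sigma$ on $S'$
  recursively from $d'$.
\item[Step 3: Put the point back.] Set $\sigma(v,v)=0$ and
  $\sigma(v,x)=\max\{d(v,w),\sigma(w,x)\}$ for $x\in S'$.
\end{description}

\paragraph*{Analysis.}
The case $\chi=0$ of the next lemma says that $\sigma$ is the subdominant of
$d$.

\begin{lemma}\label{lem:sub}
The algorithm takes $O(|S|^2)$ time and returns a pseudo-ultrametric
$\sigma\le d$. Moreover, for every pseudo-ultrametric $\nu$ on $S$ and every
$\chi\ge0$,
\begin{equation}\label{eq:max}
  \nu\le d+\chi\quad\Longrightarrow\quad\nu\le\sigma+\chi.
\end{equation}
\end{lemma}

\begin{proof}
We work in place on one copy of the matrix of $d$. There are $|S|$ calls, and
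each touches a constant number of rows and columns, which gives the time bound.
For the rest we use induction on $|S|$, the case $|S|=1$ being trivial. Below,
$x$ and $y$ range over $S'$.

On $S'$ we have $\sigma\le d'\le d$. Also $\sigma(v,x)\le d(v,x)$, since
$d(v,w)\le d(v,x)$ by the choice of $w$, and $\sigma(w,x)\le d'(w,x)\le d(v,x)$.
The ultrametric inequality holds on $S'$ by induction, and it holds on triples
containing $v$ because
\begin{align*}
  \sigma(x,y)&\le\max\{\sigma(w,x),\sigma(w,y)\}
              \le\max\{\sigma(v,x),\sigma(v,y)\},\\
  \sigma(v,x)&\le\max\{d(v,w),\sigma(w,y),\sigma(y,x)\}
              =\max\{\sigma(v,y),\sigma(y,x)\}.
\end{align*}
Finally, suppose that $\nu\le d+\chi$. By the choice of $w$,
\[
  \nu(w,x)\le\max\{\nu(v,w),\nu(v,x)\}\le d(v,x)+\chi .
\]
Hence $\nu\le d'+\chi$ on $S'$, and by induction $\nu\le\sigma+\chi$ on $S'$. For
the remaining pairs,
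\[
  \nu(v,x)\le\max\{\nu(v,w),\nu(w,x)\}
          \le\max\{d(v,w),\sigma(w,x)\}+\chi=\sigma(v,x)+\chi.\qedhere
\]
\end{proof}

\section{Labeled Version}\label{sec:labeled}

In this section we prove the main theorem, with $O(n^2)$ in place of $O(n^3)$.

\paragraph*{Algorithm.}
The input is a temporal-sampling $P=\{P_i\}_{i=1}^t$ of size $n$. The algorithm
is not told $\chi$ or $\delta$, and it breaks ties arbitrarily.
\begin{description}[itemsep=0pt]
\item[Step 1: Fit the levels.] For each $i$, compute $\sigma_i$ from $d_i$ as in
  Section~\ref{sec:sub}, and let $\eta_i=\frac12L^\infty(d_i,\sigma_i)$. Obtain
  $\mu_i$ from $\sigma_i$ by adding $\eta_i$ to every distance between distinct
  points.
\item[Step 2: Move the labels.] Number the pairs $(i,p)$ with $p\in P_i$ from
  $1$ to $n$. For the $j$-th pair $(i,p)$, place label $j$ on $p$ in level $i$.
  Starting from there, carry the label forward through $P_{i+1},\dots,P_t$, and
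  also backward through $P_{i-1},\dots,P_1$. At each hop, place it on a point of
  the new level that is nearest to the point it comes from.
\item[Step 3: Output.] Return $\mu_i$ and $L_i$ for all $i\in[t]$, where
  $L_i(p)$ is the set of labels placed on $p$ in level $i$.
\end{description}

\paragraph*{Analysis.}
We compare the output directly with an arbitrary solution.

\begin{theorem}\label{thm:main}
On a temporal-sampling $P$ of size $n$, the algorithm takes $O(n^2)$ time. Its
output is a \clus{\chi}{\delta} of $P$ for every pair $(\chi,\delta)$ for which
$P$ has one.
\end{theorem}

\begin{proof}
Fix any \clus{\chi}{\delta} of $P$, with pseudo-ultrametrics $\nu_i$.

\emph{Fit.} Adding $\eta_i$ to the three distances among three distinct points
preserves the ultrametric inequality, so $\mu_i$ is a pseudo-ultrametric. Since
$0\le d_i-\sigma_i\le2\eta_i$, we have $L^\infty(d_i,\mu_i)\le\eta_i$. Since
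$|\nu_i-d_i|\le\chi$, implication~\eqref{eq:max} gives
$d_i\le\nu_i+\chi\le\sigma_i+2\chi$, and so $\eta_i\le\chi$.

\emph{Labels.} Every label is placed exactly once in each level, and every point
carries the label that starts there. So each $L_i$ is an $n$-labeling. Consider
a hop from a point $u$ to an adjacent level. In the fixed clustering, $u$
carries some label, and the point carrying that label in the adjacent level is
within $\delta$ of $u$. Our hop goes to a nearest point, so its length is at
most $\delta$. Thus $L_i$, $L_{i+1}$ are $\delta$-contiguous for all
$i\in[t-1]$.

\emph{Time.} Step~1 takes $O(\sum_i|P_i|^2)=O(n^2)$ time. In Step~2 each of the
$n$ labels scans each level at most once, which takes $O(n)$ time per label.
\end{proof}

No deterministic algorithm is asymptotically faster. Take one level of $n\ge3$
points with all distances $1$. This is an ultrametric, so it must be returned
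unchanged. If some distance was not read, raise it to $2$. The result is a
metric on which the same output has error $1$, whereas the ultrametric with all
distances $3/2$ has error $1/2$. Hence all $\binom n2$ distances must be read.

\section{Generalized Version}\label{sec:gen}

In this section we turn to the hardness result that accompanies the main
theorem~\cite[Theorem~4.3]{DRS}. The reduction is due to Dey, Rossi, and
Sidiropoulos, and we only shorten its analysis.

Here the levels are finite metric spaces $(P_i,d_i)$ with no ambient space. A
\emph{correspondence} between $P_i$ and $P_{i+1}$ is a relation
$\mathcal{C}_i\subseteq P_i\times P_{i+1}$ that projects onto both factors. A
\gclus{\chi}{\rho} consists of pseudo-ultrametrics $\mu_i$ with
$L^\infty(d_i,\mu_i)\le\chi$, and correspondences $\mathcal{C}_i$ such that
$|\mu_i(x,x')-\mu_{i+1}(y,y')|\le\rho$ for all $(x,y),(x',y')\in\mathcal{C}_i$.

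\begin{theorem}\label{thm:hard}
It is NP-hard to distinguish two-level inputs that have a \gclus{1}{0} from those
that have no \gclus{\chi}{\rho} with $\chi+\rho<2$.
\end{theorem}

\begin{proof}
We reduce from $3$-coloring a graph $G=(V,E)$ with $|V|\ge3$. Let
$P_1=\{1,2,3\}$, with distinct points at distance $2$. Let $P_2=V$, with distinct
vertices at distance $2$ if they are adjacent and $1$ otherwise.

If $G$ is $3$-colorable, take a proper coloring $c:V\to P_1$, splitting color
classes if necessary to make it onto. Let $\mu_1$ be $1$ on distinct points, let
$\mu_2(u,v)=\mu_1(c(u),c(v))$, and let $\mathcal{C}_1=\{(c(v),v):v\in V\}$. Every
distance $2$ becomes $1$, and every distance $1$ becomes $0$ or $1$. So this is
a \gclus{1}{0}.

Conversely, given a clustering with $\chi+\rho<2$, choose for each $v\in V$ any
$c(v)$ with $(c(v),v)\in\mathcal{C}_1$. If $c(u)=c(v)$ then $\mu_2(u,v)\le\rho$,
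so $d_2(u,v)\le\chi+\rho<2$ and $\{u,v\}\notin E$. Thus $c$ is a proper
$3$-coloring.
\end{proof}

\section{Stability}\label{sec:stab}

In this section we consider perturbations of the metric. The optimal
ultrametrics computed in~\cite{DRS} can change greatly under a small
perturbation. That paper regains stability at the cost of a factor of $2$ in
$\chi$, and leaves open whether an optimal algorithm can be stable. The
Chepoi--Fichet shift gives such an algorithm, because it inherits the known
stability of the subdominant~\cite{CM,DRS}.

\begin{corollary}\label{cor:stable}
Let $d$, $\tilde d$ be metrics on one level with $L^\infty(d,\tilde d)\le\eps$,
and let $\mu$, $\tilde\mu$ be the fits computed from them in
Section~\ref{sec:labeled}. Then $L^\infty(\mu,\tilde\mu)\le2\eps$.
\end{corollary}

\begin{proof}
Let $\sigma,\tilde\sigma$ be the subdominants and $\eta,\tilde\eta$ the shifts.
As $\sigma\le d\le\tilde d+\eps$, implication~\eqref{eq:max} gives
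$\sigma\le\tilde\sigma+\eps$. By symmetry $|\sigma-\tilde\sigma|\le\eps$. Hence
$|\eta-\tilde\eta|\le\frac12(\eps+\eps)=\eps$, and $|\mu-\tilde\mu|\le2\eps$.
\end{proof}

As in~\cite{DRS}, stability refers to the ultrametrics. The labels may move to
other points when a nearest neighbor changes.

\section*{Conclusion}

Nearest neighbor steps suffice to optimize both objectives of temporal
hierarchical clustering in quadratic time. Our algorithm always uses $n$ labels,
as Definition~\ref{def:labeled} permits. The flow in~\cite{DRS} also minimizes
the number of labels routed along its chosen correspondences. That property is
not part of their problem or their theorem, and we do not claim it. It would be
interesting to know how closely the minimum number of labels can be approximated
in quadratic time.

\begin{thebibliography}{99}

\bibitem{Boruvka}
O.~Bor\r{u}vka.
\newblock O jist\'em probl\'emu minim\'aln\'{\i}m.
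\newblock {\em Pr\'ace Moravsk\'e P\v{r}\'{\i}rodov\v{e}deck\'e
  Spole\v{c}nosti}, 3, 1926.

\bibitem{CM}
G.~Carlsson and F.~M\'emoli.
\newblock Characterization, stability and convergence of hierarchical clustering
  methods.
\newblock {\em JMLR}, 11, 2010.

\bibitem{CDKP}
A.~Carmel, D.~Das, E.~Kipouridis, and E.~Pipis.
\newblock Fitting tree metrics and ultrametrics in data streams.
\newblock arXiv:2504.17776, 2025.

\bibitem{CF}
V.~Chepoi and B.~Fichet.
\newblock $\ell_\infty$-approximation via subdominants.
\newblock {\em J. Math. Psych.}, 44, 2000.

\bibitem{DRSflat}
T.~K. Dey, A.~Rossi, and A.~Sidiropoulos.
\newblock Temporal clustering.
\newblock In {\em ESA}, 2017. arXiv:1704.05964.

\bibitem{DRS}
T.~K. Dey, A.~Rossi, and A.~Sidiropoulos.
\newblock Temporal hierarchical clustering.
\newblock In {\em ISAAC}, 2017. Statement numbers refer to arXiv:1707.09904.

\bibitem{FKW}
M.~Farach, S.~Kannan, and T.~Warnow.
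\newblock A robust model for finding optimal evolutionary trees.
\newblock In {\em STOC}, 1993.

\bibitem{GT}
H.~Gabow and R.~Tarjan.
\newblock Faster scaling algorithms for network problems.
\newblock {\em SIAM J. Comput.}, 18(5), 1989.

\bibitem{GR}
J.~C. Gower and G.~J.~S. Ross.
\newblock Minimum spanning trees and single linkage cluster analysis.
\newblock {\em Applied Statistics}, 18(1), 1969.

\bibitem{GM}
I.~Gronau and S.~Moran.
\newblock Neighbor joining algorithms for inferring phylogenies via LCA
  distances.
\newblock {\em J. Comput. Biol.}, 14(1), 2007.

\bibitem{Mullner}
D.~M\"ullner.
\newblock Modern hierarchical, agglomerative clustering algorithms.
\newblock arXiv:1109.2378, 2011.

\bibitem{ZS}
H.~Zhu and W.~Stuetzle.
\newblock A simple and efficient method to compute a single linkage dendrogram.
\newblock arXiv:1911.00223, 2019.

\end{thebibliography}

\end{document}
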